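# The Information-Theoretic Threshold for Learning the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Hierarchy Model generates an input from its label through $L$ layers of random production rules, with $v$ symbols per layer and $m$ rules per symbol. Deep networks have been observed to learn it from about $vm^L$ samples. We determine how many samples an optimal learner needs, for dense grammars of fixed depth as $v\to\infty$. There is a sharp threshold at $\alpha_c vm$, where $\alpha_c$ is explicit and close to $L$. Below it, every learner has vanishing accuracy. Above it, the optimal accuracy jumps to a positive constant, which is exponentially close to one in $L$. We also compute the limiting mutual information and optimal cross-entropy. When the rule density is bounded away from zero and one, we give a polynomial-time algorithm using $O(vm^2\log^2v)$ samples, improving the previous bound of order $vm^3$.

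## 1 Introduction

**Motivation.** Hierarchical generative models are a standard setting for studying why depth helps learning (Mossel, 2016), (Malach et al, 2018). A widely used example is the Random Hierarchy Model (RHM) of (Cagnetta et al, 2024), whose experiments indicate that deep networks need about $vm^L$ samples. Later work proved that $m^{(1+o(1))L}$ samples suffice for layerwise gradient descent (Ren et al, 2026), and that about $vm^3$ suffice for a clustering method on separated grammars (Korchinski et al, 2026).

Each of these results describes a particular algorithm. They leave open how much data the task itself requires. Elementary arguments place the answer between $\Omega(vm)$ and $O(Lvm\log v)$. They do not say whether the hidden layers cost any samples at all, or whether learning is gradual or sudden.

**Contribution.** We answer these questions for dense grammars. We show that, to leading order, the information in a dataset is $\log v$ times the size of a maximum matching between the samples and the rules that generated them. Computing this matching gives an exact threshold and an exact cross-entropy learning curve. Each layer costs about $vm$ samples, and no learner attains constant accuracy before the cost of all layers is paid. The main new tool is a compression argument, which describes any grammar in terms of its agreement with the true one.

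## 2 Preliminaries

### 2.1 The Random Hierarchy Model

Fix integers $s,L\ge2$. The complete $s$-ary tree of depth $L$ has $k_j=s^j$ nodes at depth $j$, $d=s^L$ leaves, and $K=(d-1)/(s-1)$ internal nodes. The children of a node $u$ are $u1,\dots,us$.

A *rule* is a tuple $r=(r_0;r_1,\dots,r_s)\in[v]^{s+1}$, with *head* $r_0$ and *body* $(r_1,\dots,r_s)$. A *grammar* $G=(G_0,\dots,G_{L-1})$ has $N:=vm$ rules in each layer. Within a layer, the bodies are distinct and every symbol heads $m$ rules. Rules of different layers are regarded as different. Let $\mathcal G$ be the set of grammars.

To generate a sample, place a uniform label $y\in[v]$ at the root. Each internal node $u$ of depth $j$ draws a uniform rule $r_u\in G_j$ headed by its symbol, and passes the body to its children. The input $x\in[v]^d$ is the string at the leaves, and $\mu$ denotes its law. Since bodies are distinct, $G$ recovers all rules and the label by parsing $x$ from the leaves upward.

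The *density* is $f=m/v^{s-1}\le1$. The law $\mu$ is uniform on $vm^K=f^Kv^d$ strings. Throughout, we assume

$$v\to\infty,\qquad f=v^{-o(1)}.$$

This covers every fixed density, including the maximal case $m=v^{s-1}$. Implicit constants may depend on all fixed parameters, and "w.h.p." means with probability tending to one.

### 2.2 Bayesian framework

Nature draws $G$ uniformly from $\mathcal G$. The learner receives a dataset $S$ of $n$ independent samples and is tested on a fresh pair $(x,y)$. The optimal accuracy and normalized cross-entropy are

$$\mathrm{Acc}_n=\sup_{\hat y}\mathbb P(\hat y(x,S)=y),\qquad \mathrm{CE}_n=\inf_{\hat p}\mathbb E[-\log_v\hat p(y\mid x,S)]=\frac{\mathbb H(y\mid x,S)}{\log v}.$$

A grammar is *consistent* with $S$ if it can generate every sample. Let $Z(S)$ be the fraction of grammars that are consistent. They all have the same likelihood, so the posterior is uniform on them and

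$$\mathbb P(S)=Z(S)(f^Kv^d)^{-n},\qquad \mathbb I(G;S)=-\mathbb E\log Z(S).\tag{1}$$

The *Gibbs learner* parses with a uniformly random consistent grammar $G'$. The triples $(G,G',S)$ and $(G',G,S)$ have the same law.

## 3 Information-Theoretic Sample Complexity

### 3.1 Notation for the theorems

For $z>0$ and $0\le j<L$, let $\lambda_j>0$ solve $\lambda_j(1-e^{-\lambda_j})=k_jz$. Put

$$a_j=1-e^{-\lambda_j},\qquad b_j=1-(1+\lambda_j)e^{-\lambda_j},$$

$$A(z)=z\prod_ja_j^{-k_j},\qquad \Phi(z)=z-\sum_jb_j.$$

Appendix A.1 shows that $\Phi$ has a unique positive zero $z_c$, and that $A$ increases to infinity on $[z_c,\infty)$. The threshold is

$$\alpha_c:=A(z_c).$$

For $\alpha>\alpha_c$, take the $z>z_c$ with $A(z)=\alpha$ and define

$$\Delta(\alpha)=\Phi(z),\qquad q(\alpha)=\prod_{j\ge0}a_j^{k_j},\qquad \beta(\alpha)=\prod_{j\ge1}b_j^{k_j}.$$

For $\alpha\le\alpha_c$, set $\Delta(\alpha)=q(\alpha)=0$. Appendix A.1 also shows that $\Delta'=q$ away from $\alpha_c$. Except in Theorem 3.4, we take $n=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed.

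### 3.2 Main theorems

**Theorem 3.1 (Mutual information).** *For every $\alpha>0$,*

$$\frac{\mathbb I(G;S)}{N\log v}\longrightarrow\alpha-\Delta(\alpha).$$

The learning curve and the lower bound are consequences.

**Theorem 3.2 (Learning curve and lower bound).** *For $\alpha\ne\alpha_c$,*

$$\mathrm{CE}_n\to1-q(\alpha),\qquad \limsup\mathrm{Acc}_n\le q(\alpha).$$

*In particular, every learner has vanishing accuracy when $\alpha<\alpha_c$.*

*Proof.* Write $I_n=\mathbb I(G;S)$. The increment

$$I_{n+1}-I_n=\mathbb H(x,y\mid S)-\log(f^Kv^d)$$

is nonincreasing in $n$. By concavity and Theorem 3.1, it equals $(1-\Delta'(\alpha)+o(1))\log v$. The entropy $\mathbb H(x\mid S)$ lies between $\log(f^Kv^d)$ and $d\log v$, and these differ by $o(\log v)$. This gives the limit of $\mathrm{CE}_n$. Fano's inequality gives $\mathrm{CE}_n\le1-\mathrm{Acc}_n+\log_v2$. ∎

**Theorem 3.3 (Learning above the threshold).** *For $\alpha>\alpha_c$, the Gibbs learner has expected accuracy at least*

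$$\beta(\alpha)\big(1-e^{-\alpha\beta(\alpha)}\big)-o(1).$$

**Remark 1.** This bound stays positive as $\alpha\downarrow\alpha_c$, so the accuracy jumps. The threshold does not depend on the density. For $s=2$, the values are:

| $L$ | $\alpha_c$ | Optimal accuracy just above $\alpha_c$ |
|---|---|---|
| 2 | 1.76 | between 0.30 and 0.66 |
| 3 | 2.94 | between 0.89 and 0.94 |
| 4 | 3.98 | between 0.97 and 0.99 |

**Remark 2.** As $L$ grows, $\alpha_c=L-(1+o(1))e^{-L}$. For large $L$ and all $\alpha>\alpha_c$, both bounds on the limiting error equal $e^{-\alpha}+O(\alpha e^{-s\alpha})$ (Appendix A.1). The term $e^{-\alpha}$ is the probability that the root rule of the test sample was never seen. Thus the optimal learner passes abruptly from vanishing accuracy to nearly the accuracy it would have if the lower layers were revealed.

**Theorem 3.4 (Polynomial-time recovery).** *Suppose $f_0\le f\le1-f_0$ for a constant $f_0>0$. There are a constant $C_0$ and a polynomial-time algorithm that, given $n\ge C_0vm^2\log^2v$ samples, w.h.p. recovers $G$ exactly, up to renaming the hidden symbols. It uses labels only for $G_0$.*

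### 3.3 Construction of the incidence graph

**Samples and rules.** Let $H$ be the bipartite graph joining each training sample to the rules of $G$ that it uses. For a set $T$ of samples, let $R(T)$ be its set of neighbors. Define the *surplus* and its maximum by

$$\delta(T)=|T|-|R(T)|,\qquad D=\max_T\delta(T).$$

By König's theorem, a maximum matching of $H$ has size $n-D$. Since $\delta$ is supermodular, it has a smallest maximizer $T^*$. We call $C=R(T^*)$ the *core*.

**Two grammars.** Let $U$ be the uniform law on $[v]^d$. Let $\sigma_u$ and $\sigma'_u$ be the symbols that $G$ and $G'$ assign to node $u$ when parsing $x$. Either may be undefined. For $u$ of depth $j$ and $t,t'\in[v]$, put

$$\pi_j(t,t')=U(\sigma_u=t,\ \sigma'_u=t').$$

Every row and column of $\pi_j$ sums to at most $1/v$. Fix $\tau=1/(16(s+1))$. Call $t,t'$ *partners* at depth $j$ if $\pi_j(t,t')\ge v^{-1-\tau}$, so that a symbol has at most $v^\tau$ partners. An input is *linked* if $\sigma_u$ and $\sigma'_u$ are partners at every node.

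### 3.4 Proof sketch

We state the two main lemmas here. Complete proofs are in the appendix.

**Lemma 3.5 (Maximum surplus).** *$D/N\to\Delta(\alpha)$ in probability.*

**Lemma 3.6 (Consistent grammars).** *W.h.p., $\log_vZ(S)=-(\alpha-\Delta(\alpha))N+o(N)$. Moreover, if $G'$ is the Gibbs grammar, then w.h.p. some set $T$ of linked samples has $\delta(T)\ge D-o(N)$.*

Theorem 3.1 follows from (1) and Lemma 3.6, because $0\le-\log_vZ\le\log_v|\mathcal G|=O(N)$.

One direction of Lemma 3.6 is a direct encoding. The labels are determined by the inputs, the rules in $R(T^*)$, and the labels outside $T^*$. The other direction must handle grammars that agree with $G$ partially, under unknown renamings of the symbols. We show that a bounded number of $v\times v$ matrices summarize all such agreement. Given these matrices, a rule that contributes much agreement has a short description. Balancing description length against likelihood produces a fractional vertex cover of the incidence graph of $G'$.

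For Theorem 3.3, the linked samples pair almost every core rule with one rule of $G'$. We show that this pairing comes from renaming symbols, so that it also applies to fresh inputs.

## 4 Comparison with Existing Bounds

Unseen root rules give the elementary lower bound $\Omega(vm)$. The standard bound for finite hypothesis classes gives constant error with $O(\log|\mathcal G|)=O(Lvm\log v)$ samples. We know of no sharper information-theoretic bounds for this model. Theorems 3.2 and 3.3 show that the factor $L$ is necessary, remove the factor $\log v$, and identify the constant.

The empirical law $vm^L$ (Cagnetta et al, 2024) exceeds the threshold by a factor of about $m^{L-1}/L$. The guarantee of (Ren et al, 2026) is likewise exponential in depth. Theorem 1 of (Korchinski et al, 2026) recovers the non-root layers of balanced, separated grammars from $vm^3$ samples, up to logarithms. In our regime, Theorem 3.4 saves a factor of $m$, up to logarithms. It applies the spectral projection method of (McSherry, 2001) and (Vu, 2018) to pairs of sibling rules.

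Discontinuous learning curves were predicted for the binary perceptron (Györgyi, 1990) and proved for sparse regression (Reeves et al, 2019). Our $\alpha_c$ is a multi-layer analogue of the cuckoo hashing threshold (Dietzfelbinger et al, 2010). Lemma 3.5 adapts the matching method of (Bordenave et al, 2013) and (Salez, 2013). We also use information increments (Haussler et al, 1994), a planting argument (Achlioptas et al, 2008), and sprinkling (Ajtai et al, 1982).

Our results have three limits. They do not cover growing depth or polynomially small density. Above the threshold, the cross-entropy is exact, while the accuracy is determined only within the stated bounds. Finally, we do not know an efficient learner that reaches the threshold.

## Appendix A: Detailed proofs

### A.1 The threshold function

We have $k_jz=-a_j\log(1-a_j)=\sum_{i\ge1}a_j^{i+1}/i$. Hence $\log z$ is increasing and strictly convex in $\log a_j$, and so $\log A$ is strictly convex in $\log z$. As $z\to0$, we have $A\asymp z^{1-K/2}\to\infty$, because $K\ge3$. Also $A\ge z$. Thus $A$ first decreases and then increases to infinity.

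Differentiation gives

$$A'(z)\prod_ja_j^{k_j}=1-\sum_j\lambda_je^{-\lambda_j}\lambda_j'=\Phi'(z).$$

Since $\Phi(0+)=0$ and $\Phi(z)\ge z-L$, there is a unique positive zero $z_c$, and it lies on the increasing branch of $A$. We have $\Phi>0$ exactly on $(z_c,\infty)$. The displayed identity also gives $\Delta'=q$.

For Remark 2, use $\lambda_j\ge k_jz$. This gives $\Phi(L/2)<0$ for $L\ge4$, so $z_c>L/2$. With constants depending only on $s$, it also gives $\alpha=z+O(ze^{-z})$ and

$$1-\beta=O(\alpha e^{-s\alpha}),\qquad \lambda_0=\alpha\prod_{j\ge1}a_j^{k_j}=\alpha-O(\alpha e^{-s\alpha}).$$

The error estimates follow. The estimate of $\alpha_c$ follows from $\Phi=\lambda_0-1+e^{-\lambda_0}-\sum_{j\ge1}b_j$.

### A.2 Regular grammars and local structure

Call a grammar *regular* if every layer has the following properties.

- **R1.** Each symbol occurs $m\pm\sqrt m\log v$ times in each body position.
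- **R2.** Fixing the head and all but one body position leaves at most $\log^2v$ rules.
- **R3.** Let $\sim_0,\dots,\sim_s$ be any symmetric relations on $[v]$ of degree at most $v^{2\tau}$. At most $v^{s-1/4}$ rules $r$ admit a rule $\rho\ne r$ with $\rho_i\sim_ir_i$ for all $i$.

**Lemma A.1.** *A uniform grammar is regular w.h.p.*

*Proof.* The counts in R1 and R2 are hypergeometric, with means $m$ and $f\le1$. Chernoff and union bounds give both properties.

For R3, fix the relations. They define a graph on $[v]^{s+1}$ of degree at most $v^{1/8}$. If R3 fails, the rules span a matching of size $h=\lceil v^{s-1/2}\rceil$ in this graph. Any $2h$ distinct tuples are all rules with probability at most $(m/(v^s-2h))^{2h}\le(2/v)^{2h}$. The failure probability is therefore at most

$$\big(ev^{s+9/8}/h\big)^h(2/v)^{2h}\le(4ev^{-3/8})^h.$$

There are only $\exp(O(v^{1+2\tau}\log v))=e^{o(h)}$ choices of relations. ∎

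Define a random *limit tree* as follows. A rule of layer $j$ has $\mathrm{Poisson}(\alpha k_j)$ child samples. Each of these has $k_l-\mathbf 1\{l=j\}$ child rules in layer $l$, for every $l$.

**Lemma A.2.** *The following hold uniformly over regular $G$.*

1. *For $r$ in the layer of $u$, $\mu(r_u=r)=(1+O(\log v/\sqrt m))/N$.*
2. *Given $r_u=r$, the probability that another node uses a prescribed rule is $O(1/m)$. So is the probability that two nodes use the same rule.*
3. *For any bounded list of distinct rules, their neighborhoods of fixed radius in $H$ converge in law to those of independent limit trees, uniformly over the list.*
4. *For any random set $B$ of rules, the expected number of samples adjacent to $B$ is $O(\sqrt{N\,\mathbb E|B|})$.*

*Proof.* Part 1 follows from R1 by induction on the depth.

Given all rules outside the subtree of a node, its own rule is uniform among $m$ choices. Of two distinct nodes, one is not an ancestor of the other, so any prescribed pair of rules has probability $O(1/(Nm))$. Two nodes using the same rule have equal depth, so one of them has both $u$ and the other node outside its subtree. This proves part 2.

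For part 3, explore $H$ one rule at a time. Undiscovered samples are independent, conditioned to avoid the rules already processed. By parts 1 and 2, each uses the next rule, say of layer $j$, with probability $(k_j+o(1))/N$. It does so while repeating a rule, or using another discovered rule, with probability $o(1/N)$. The Poisson limit of the binomial law finishes the argument.

Part 4 is Cauchy–Schwarz, since the degrees of the rules have bounded second moments. ∎

### A.3 Proof of Lemma 3.5

Fix a regular $G$ and $\eta\in(0,1)$. Draw a matching $\mathcal M$ of $H$ with probability proportional to $\eta^{-|\mathcal M|}$. There are at most $(K+1)^n$ matchings. The log partition function is the entropy plus $\mathbb E|\mathcal M|\log(1/\eta)$, so

$$0\le n-D-\mathbb E[|\mathcal M|\mid H]\le\frac{n\log(K+1)}{\log(1/\eta)}.\tag{2}$$

Let $X(H,r)$ be the probability that rule $r$ is unmatched. Expanding the partition function at $r$, and then at each adjacent sample $i$, gives

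$$X(H,r)=\Bigg(1+\sum_{i\sim r}\frac1{\eta+\sum_{\rho\sim i,\,\rho\ne r}X(H-r-i,\rho)}\Bigg)^{-1}.\tag{3}$$

The right side increases with its arguments and with $\eta$. On the limit tree, iteration from $0$ and from $1$ converges to solutions $X^-\le X^+$. Each value depends only on the subtree below it.

For either solution, let $X_j$ be its value at a rule of layer $j$. Let $\Sigma$ be a sum of $K$ independent terms, of which $k_j$ have the law of $X_j$. Let $\Sigma_j$ be the same sum with one term of type $j$ removed, taken independent of $X_j$. For a $\mathrm{Poisson}(\theta)$ number of i.i.d. variables $Y_i$ and an independent copy $Y$,

$$\mathbb E\sum_iF\Big(Y_i,\sum_{l\ne i}Y_l\Big)=\theta\,\mathbb EF\Big(Y,\sum_iY_i\Big).$$

Applied to (3), this gives $\mathbb E[1-X_j]=\alpha k_j\,\mathbb E[X_j/(\eta+X_j+\Sigma_j)]$. Summing over $j$,

$$\sum_j\mathbb E[1-X_j]=\alpha\,\mathbb E\frac{\Sigma}{\eta+\Sigma}.$$

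The left side decreases in $X$ and the right side increases. Hence $X^-=X^+$ almost surely. Where $H$ is locally a tree, the finite iterates sandwich $X(H,r)$. Lemma A.2 therefore gives $\mathbb E|\mathcal M|/N\to\sum_j\mathbb E[1-X_j]$.

As $\eta\downarrow0$, the solutions decrease to a solution of (3) with $\eta=0$, which we again call $X$. By (2), $\mathbb ED/N$ converges to

$$\tilde\Delta(\alpha)=\alpha-\sum_j\mathbb E[1-X_j].$$

Replacing one sample changes $D$ by at most one, so the convergence also holds in probability.

A rule has $X=0$ exactly when some child sample has $X=0$ at all its child rules. Thus $p_j=\mathbb P(X_j=0)$ satisfies

$$p_j=1-\exp\Big(-\alpha k_j\,p_j^{k_j-1}\prod_{l\ne j}p_l^{k_l}\Big).\tag{4}$$

Either all $p_j$ vanish, or $p_j=a_j(z)$ for $z=\alpha\prod_lp_l^{k_l}$, in which case $A(z)=\alpha$. The Poisson identity now gives

$$\mathbb E[1-X_j]=p_j+\alpha k_j\,\mathbb E\Big[\frac{X_j}{X_j+\Sigma_j};\ X_j>0,\ \Sigma_j>0\Big].$$

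Summed over $j$, the last terms equal $\alpha$ times the probability that at least two terms of $\Sigma$ are positive. So $\tilde\Delta=0$ if all $p_j$ vanish. Otherwise,

$$\tilde\Delta=z+\sum_j\frac{k_jz(1-a_j)}{a_j}-\sum_ja_j=\Phi(z).$$

It remains to choose between these cases. The function $\tilde\Delta$ is 1-Lipschitz and at least $\max(0,\alpha-L)$. By A.1, it vanishes for $\alpha\le\alpha_c$. On $(\alpha_c,\infty)$, the ratio $\tilde\Delta/\Delta$ is continuous, takes values in $\{0,1\}$, and equals one for large $\alpha$. Hence $\tilde\Delta=\Delta$. ∎

### A.4 Compression and the proof of Lemma 3.6

Let $\mathcal A$ be the set of inputs that $G$ and $G'$ both parse, with the same label. On $\mathcal A$, let $r'_u$ be the rule of $G'$ used at $u$.

**Lemma A.3 (Compression).** *Fix $G$. For each regular $G'$ there are costs $c(r)\in[0,1]$, $r\in G'$, with the following property. Define*

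$$\xi(x)=\max\Big\{\max_u\big(1-c(r'_u)\big),\ \tau\,\mathbf 1\{x\text{ is not linked}\}\Big\}.$$

*Then, uniformly in the grammars,*

$$\frac1{|\mathcal G|}\sum_{G'\text{ regular}}v^{\sum_{r\in G'}c(r)}\le v^{o(N)},\qquad \mathbb E_\mu\big[\mathbf 1_{\mathcal A}\,v^{\xi}\big]\le v^{o(1)}.\tag{5}$$

*Proof.* For an internal node $u$, overwrite its symbols in the two parses by $t$ and $t'$. Let $M_u(t,t')$ be the $U$-probability that both parses then reach the same label.

Fix $t$ and the leaves outside the subtree of $u$. This determines the label under $G$, if there is one. By R2 along the path from the root to $u$, at most $\Lambda:=(\log v)^{2L}$ values of $t'$ give this label under $G'$. Hence every row of $M_u$ sums to at most $\Lambda$.

For $u$ of depth $j$ and any $r\in[v]^{s+1}$, define

$$W_u(r)=\sum_{\rho\in G_j}M_u(\rho_0,r_0)\prod_{i=1}^s\pi_{j+1}(\rho_i,r_i).$$

Disjoint sets of leaves are independent under $U$. Therefore

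$$W_u(r)=U(\mathcal A,\ r'_u=r)\qquad\text{for }r\in G'_j.\tag{6}$$

*The summary.* Put $\kappa=(\log v)/f=v^{o(1)}$. Raise small entries to a floor by setting

$$\tilde\pi_j=\max(\pi_j,\kappa v^{-2}),\qquad \tilde M_u=\max(M_u,\kappa\Lambda/v).$$

Call this list of matrices the *summary* of $G'$. Each matrix has at most $v^2/\kappa$ entries above its floor, and these entries are multiples of $v^{-d}$ in $[0,1]$. So the number of summaries is at most $\exp(O(v^2\log v/\kappa))=e^{O(N)}$.

Define $\tilde W_u\ge W_u$ using the raised matrices. Their row sums give

$$\sum_{r\in[v]^{s+1}}\tilde W_u(r)\le N(1+\kappa)\Lambda\Big(\frac{1+\kappa}v\Big)^s\le v^{o(1)}.$$

In layer $j$, set

$$w(r)=\frac1v+v^s\sum_{u\text{ of depth }j}\tilde W_u(r),\qquad c(r)=\min\{1,\log_v(vw(r))\}.$$

These functions depend only on $G$ and the summary. They satisfy $\sum_rv^{c(r)}\le v^{s+1+o(1)}$.

*First inequality.* Fix a summary and a layer. Summing $\prod_rv^{c(r)}$ over all sets of $N$ tuples gives at most

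$$(v^{s+1+o(1)})^N/N!=v^{N+o(N)}.$$

Multiply over layers and sum over summaries. The inequality follows because $|\mathcal G|\ge(N!/m!^v)^L\ge(v/e)^{LN}$.

*Second inequality.* We have $v^{1-c(r)}\le1+1/w(r)$ and $w(r)\ge v^sW_u(r)$. By (6),

$$\mathbb E_U\big[\mathbf 1_{\mathcal A}\,v^{1-c(r'_u)}\big]\le1+Nv^{-s}\le2.$$

At a leaf the two symbols are always partners. At an internal node $u$,

$$U(\mathcal A,\ \sigma_u,\sigma'_u\text{ are not partners})\le v^{-1-\tau}\sum_{t,t'}M_u(t,t')\le\Lambda v^{-\tau}.$$

Thus $\mathbb E_U[\mathbf 1_{\mathcal A}v^\xi]\le K(2+\Lambda)$. Finally, $\mu\le f^{-K}U$ and $f^{-K}=v^{o(1)}$. ∎

*Proof of Lemma 3.6.* Write $\iota=\alpha-\Delta(\alpha)$ and fix $\epsilon>0$. A dataset is determined by:

- its inputs, with $v^{dn}$ choices;
- the set $T^*$ and the bodies of $R(T^*)$, with at most $2^n(e/f)^{LN}=v^{o(N)}$ choices;
- the heads of $R(T^*)$ and the labels outside $T^*$, with $v^{n-D}$ choices.

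By Lemma 3.5, $S$ lies w.h.p. in a fixed family of at most $v^{dn+(\iota+\epsilon)N}$ datasets. By (1), the members with $Z<v^{-(\iota+2\epsilon)N}$ have total probability $o(1)$. Hence, w.h.p.,

$$\log_vZ\ge-\iota N-o(N).\tag{7}$$

Now let $G'$ be the Gibbs grammar, which is regular w.h.p. Put

$$\Xi=\sum_{r\in G'}c(r)+\sum_{i\le n}\xi(x_i).$$

Given $S$, each consistent grammar is drawn with probability $1/(Z|\mathcal G|)$. Independence of the samples and (5) give

$$\mathbb E\big[Zv^\Xi;\ G'\text{ regular}\big]=\mathbb E_G\,\frac1{|\mathcal G|}\sum_{G'\text{ regular}}v^{\sum_rc(r)}\big(\mathbb E_\mu[\mathbf 1_{\mathcal A}v^\xi]\big)^n\le v^{o(N)}.$$

By Markov's inequality, w.h.p.,

$$\log_vZ\le-\Xi+o(N).\tag{8}$$

Let $D'$ be the maximum surplus in the incidence graph of $(G',S)$. Let $D'_{\rm link}\le D'$ be the maximum over sets of linked samples. For $\theta\in(0,1)$, put

$$B_\theta=\{r\in G':c(r)>\theta\},\qquad T_\theta=\{i:\xi(x_i)<1-\theta\}.$$

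Under $G'$, the samples of $T_\theta$ use only rules of $B_\theta$. If $\theta>1-\tau$, they are also linked. Therefore

$$\Xi=\int_0^1\big(n-|T_\theta|+|B_\theta|\big)\,d\theta\ \ge\ n-D'+\tau(D'-D'_{\rm link}).\tag{9}$$

The variable $D'$ has the law of $D$, so $n-D'=\iota N+o(N)$ w.h.p. Combining (7)–(9) gives both $\log_vZ=-\iota N+o(N)$ and $D'-D'_{\rm link}=o(N)$. Being linked is symmetric in $G$ and $G'$, so exchanging them proves the last assertion. ∎

### A.5 The core

Every sample *$0$-supports* each of its rules. A sample $i$ *$(h+1)$-supports* its rule $r$ if every other rule of $i$ is $h$-supported by a sample other than $i$. This condition becomes stronger as $h$ grows. Let $C^h$ be the set of rules that are $h$-supported by at least two samples.

Let $\alpha>\alpha_c$. In the limit tree, the number of children that $h$-support a rule of layer $j$ is Poisson. The probability that it is nonzero is an iterate of (4) started from one. These iterates decrease to the largest solution of (4). Hence the Poisson means decrease to $\lambda_j$, and the probabilities of two supports decrease to $b_j$.

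**Lemma A.4.** *Let $\alpha>\alpha_c$.*

1. *Every rule of $C$ occurs in at least two samples of $T^*$. Adding samples can only enlarge $T^*$, and an added sample with all its rules in $C$ joins $T^*$.*
2. *If a random set $T$ has $\delta(T)\ge D-o(N)$ w.h.p., then $|T^*\setminus T|=o(N)$ w.h.p.*
3. *We have $C\subseteq C^h$ and $\lim_{h\to\infty}\limsup_{v\to\infty}\mathbb E|C^h\setminus C|/N=0$.*

*Proof.* Removing a sample with a private rule does not reduce the surplus, which gives the first claim. For any $T$, supermodularity gives

$$\delta(T\cap T^*)\ge\delta(T)+\delta(T^*)-\delta(T\cup T^*)\ge\delta(T).\tag{10}$$

Taking $T$ to be the smallest maximizer for a subset of the data proves monotonicity. A sample belongs to $T^*$ exactly when deleting it lowers $D$, necessarily by one. An added sample with all its rules in $C$ raises $D$. This proves part 1.

Write $D_n$ to show the sample size. It follows that $\mathbb ED_n-\mathbb ED_{n-1}=\mathbb P(1\in T^*)$ is nondecreasing in $n$. By convexity and Lemma 3.5,

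$$\mathbb E|T^*|/n\to\Delta'(\alpha)=q(\alpha).\tag{11}$$

For part 2, delete an independent uniform set $V$ of $\lfloor\epsilon n\rfloor$ samples. By (10), the remaining maximum surplus is at least $\delta(T)-|T\cap T^*\cap V|$. Taking expectations,

$$\epsilon\,\mathbb E|T\cap T^*|\ge\big(\Delta(\alpha)-\Delta((1-\epsilon)\alpha)\big)N-o(N).$$

Let $v\to\infty$ and then $\epsilon\to0$, and compare with (11).

For part 3, let $T^h$ consist of the samples each of whose rules is $h$-supported by another sample. Part 1 and induction show that every sample of $T^*$ $h$-supports all its rules. So $T^*\subseteq T^h$ and $C\subseteq C^{h+1}\subseteq R(T^h)$. By Lemma A.2, the limit of $\mathbb E|T^h|/n$ decreases to $\prod_ja_j^{k_j}=q(\alpha)$ as $h\to\infty$. Now use (11) and $|C^{h+1}\setminus C|\le K|T^h\setminus T^*|$. ∎

### A.6 Proof of Theorem 3.3

Fix $\alpha_1\in(\alpha_c,\alpha)$. Let $T_1^*$, $C_1$ and $C_1^h$ be defined from the first $\lfloor\alpha_1N\rfloor$ samples. Call the remaining samples *late*. The estimates in Steps 1–3 hold w.h.p.

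**Step 1: pairing the rules.** Call $r\in G_j$ and $r'\in G'_j$ partners if they are partners in every coordinate. Relate two symbols of $G'$ if they have a common partner. These relations have degree at most $v^{2\tau}$. If $r$ has two partners, both are among the exceptional rules in R3 for $G'$. Each rule of $G'$ has at most $v^{1/16}$ partners. So at most $Lv^{s-3/16}=o(N)$ rules of $G$ have more than one partner.

Call a sample *clean* if it is linked and uses no such rule. By Lemmas 3.6, A.4(2) and A.2(4), all but $o(N)$ samples of $T^*$ are clean.

A rule $r$ is *paired* if it occurs in a clean sample, and then $\psi(r)\in G'$ denotes its unique partner. For other rules set $\psi(r)=r$. On a clean sample, $G'$ uses $\psi(r_u)$ at every $u$. All but $o(N)$ rules of $C_1$ are paired.

**Step 2: the pairing fits fresh inputs.** A *port* is a pair $(r,i)$ with $0\le i\le s$. The *joints* of an input are the pairs of ports $\{(r_u,i),(r_{ui},0)\}$, where $u$ and $ui$ are internal. A joint is *broken* if $\psi(r_u)_i\ne\psi(r_{ui})_0$. Clean samples have no broken joint. Let $\mathcal C$ be the event that a fresh input uses only rules of $C_1$. We claim that

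$$\mu(\mathcal C,\text{ some joint is broken})=o(1).\tag{12}$$

Let $\Gamma$ be the multigraph formed by the joints of the samples in $T_1^*$. By Lemma A.4(1), each of its ports has edges from two different samples. We can therefore walk from any port indefinitely, changing the sample at every step. This gives a non-backtracking walk in $H$.

Consequently, if the radius-$2h$ neighborhood of $r$ in $H$ is a tree, the ports of $r$ in $\Gamma$ lie in components of size greater than $h$. For every fixed $h$, all but $o(N)$ rules have such a neighborhood, by Lemma A.2. Hence $\Gamma$ has $o(N)$ components.

Choose a deterministic $\gamma\to0$ such that w.h.p. at most $\gamma N$ samples of $T^*$ are not clean. Let $\mathcal F$ be the family of two-colorings of $\Gamma$ with at most $K\gamma N$ bichromatic edges. A coloring is determined by these edges and one color per component, so $|\mathcal F|=e^{o(N)}$.

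For $\chi\in\mathcal F$, let $\mathcal B_\chi$ be the set of inputs in $\mathcal C$ with a bichromatic joint. Given $G$, the family $\mathcal F$ is independent of the late samples. By Hoeffding's inequality and a union bound, the frequency of $\mathcal B_\chi$ among late samples is within $o(1)$ of $\mu(\mathcal B_\chi)$, for all $\chi\in\mathcal F$ at once.

For any $g:[v]\to\{0,1\}$, the coloring $\chi(r,i)=g(\psi(r)_i)$ belongs to $\mathcal F$. A late sample in $\mathcal B_\chi$ belongs to $T^*$, by Lemma A.4(1), and is not clean. Thus $\mu(\mathcal B_\chi)=o(1)$, uniformly in $g$. A uniform $g$ makes a given broken joint bichromatic with probability $1/2$. Averaging over $g$ proves (12).

**Step 3: the pairing is a renaming.** Let $u$ be an internal node other than the root. Given $\sigma_u=t$, the rules inside and outside its subtree are independent. They remain independent after conditioning on $\mathcal C$. So the two values compared at the joint above $u$ are independent.

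Let $\phi_u(t)$ be a most likely value of $\psi(r_u)_0$ under this conditional law. Two independent variables agree with probability at most the largest atom of either. Therefore (12) gives

$$\mu\big(\mathcal C,\ \psi(r_u)_0\ne\phi_u(\sigma_u)\big)=o(1).\tag{13}$$

At leaves, let $\phi_u$ be the identity. Call a rule $r$ in the layer of $u$ *good at $u$* if

$$\big(\phi_u(r_0);\phi_{u1}(r_1),\dots,\phi_{us}(r_s)\big)$$

is a rule of the same layer of $G'$. A paired bottom rule has the same body as its partner. Hence (12), (13) and Step 1 show that $\mu(\mathcal C,\ r_u\text{ is not good at }u)=o(1)$.

To turn this probability into a count of rules, define

$$P_u(r)=\mu(\text{the rules at all other nodes lie in }C_1\mid r_u=r).$$

Two inputs drawn independently given $r_u=r$ use $2K-1$ distinct rules w.h.p., by Lemma A.2(2). With $C_1^h$ in place of $C_1$, Lemma A.2(3) then shows that the variance of $P_u(r)$ tends to zero. Its mean tends to at least $\prod_jb_j^{k_j}>0$, evaluated at $\alpha_1$. The replacement changes the average of $P_u$ by $O(|C_1^h\setminus C_1|/N)$, and can only increase each value.

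By Lemma A.4(3), $P_u(r)$ therefore exceeds a positive constant for all but $o(N)$ rules. It follows that all but $o(N)$ non-root rules of $C_1$ are good at every node of their layer. Call these rules *good*.

If all non-root rules of an input are good, induction from the leaves shows that $G'$ assigns $\phi_u(\sigma_u)$ to every non-root node $u$.

**Step 4: accuracy.** Suppose a fresh input and a training sample have the same root rule, and all their other rules are good. Then $G'$ finds the same body at both roots. Since it is consistent, it labels the fresh input correctly.

In the graph of the first $\lfloor\alpha_1N\rfloor$ samples, consider the event that both of the following hold.

- Every non-root rule of the fresh input is $h$-supported by two samples.
- Its root rule occurs in a training sample, each of whose other rules is $h$-supported by two further samples.

By Lemma A.2, the probability of this event tends to $\beta_h(1-e^{-\alpha_1\beta_h})$, where $\beta_h\downarrow\beta(\alpha_1)$ as $h\to\infty$. All non-root rules involved lie in $C_1^h$.

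Let $B$ be the set of non-root rules of $C_1^h$ that are not good. By Lemma A.2(1) and (4), the probability that an involved rule lies in $B$ is $O(\sqrt{\mathbb E|B|/N})+o(1)$. By Step 3 and Lemma A.4(3), this vanishes as $v\to\infty$ and then $h\to\infty$. Letting $\alpha_1\uparrow\alpha$ completes the proof. ∎

### A.7 Proof of Theorem 3.4

Split the data into two halves of size $\omega vm^2$, with $\omega$ at least a large constant times $\log^2v$. W.h.p. every rule occurs in the data. We recover the layers from the bottom up. Once the layers below $j$ are known, the bodies used at depth $j$ are visible. For $j=0$, the labels give their heads. For $j\ge1$, we must group the bodies by head.

**Algorithm.** Fix a node $u$ of depth $j-1$. For each half of the data, form the $N\times N$ matrix counting the pairs of bodies at $(u1,u2)$. Call these matrices $Q_1$ and $Q_2$. Let $\Pi$ project onto the top $v$ right singular vectors of $Q_1$. Group each row of $Q_2\Pi$ with its $m-1$ nearest rows.

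**Separation.** Let $J(t,t')$ count the rules of $G_{j-1}$ whose bodies begin with $(t,t')$. The common mean $\bar Q$ of the two matrices depends only on the heads of its indices. By Lemma A.2(1),

$$\bar Q(r,\rho)=\big(1+O(\log v/\sqrt m)\big)\,\frac{\omega J(r_0,\rho_0)}m.$$

So $\bar Q$ has rank at most $v$, and each row occurs $m$ times. Since $\mathbb EJ(t,t')=m/v\ge f_0$, w.h.p. $\max J=O((m/v)\log v)$. By R1, each row of $J$ then has squared norm $O(m^2\log v/v)$.

We claim that w.h.p. all pairs of rows of $J$ are at distance $\Omega(\sqrt m)$. First suppose that bodies are selected independently with probability $f$. The difference of two rows has $v$ independent centered entries. Each has variance $2(1-f)m/v$ and fourth moment $O((m/v)^2)$. The Paley–Zygmund and Chernoff inequalities give the claim with failure probability $e^{-\Omega(v)}$. Conditioning on exactly $N$ bodies multiplies this by at most $v^s+1$.

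The relative error in $\bar Q$ perturbs a row of $J$ by only $o(\sqrt m)$. Hence rows of $\bar Q$ with different heads are at distance $\Omega(\omega)$.

**Noise.** We use the matrix Bernstein inequality (Tropp, 2012). Let $Y_i$ be independent centered matrices of norm at most $2$ and dimensions at most $N$. If both $\sum_i\mathbb EY_iY_i^\top$ and $\sum_i\mathbb EY_i^\top Y_i$ have norm at most $\nu$, then $\|\sum_iY_i\|=O(\sqrt{\nu\log N}+\log N)$ with probability at least $1-N^{-2}$.

For $Q_1-\bar Q$ we may take $\nu=O(\omega m)$. Since $\bar Q$ has rank at most $v$,

$$\|\bar Q(I-\Pi)\|\le2\|Q_1-\bar Q\|=O(\sqrt{\omega m\log v}).$$

Every row of $\bar Q(I-\Pi)$ occurs $m$ times, so its norm is $O(\sqrt{\omega\log v})$.

Given $G$, the projection $\Pi$ is independent of $Q_2$. For one row of $(Q_2-\bar Q)\Pi$, we may take $\nu=v\max\bar Q=O(\omega\log v)$. By a union bound, every row of $Q_2\Pi$ is within $O(\sqrt\omega\log v)$ of the corresponding row of $\bar Q$. For large $C_0$, this is less than a quarter of the separation, so the grouping is exact. A union bound over the layers completes the proof. ∎
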